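# Projected Dirichlet Active Learning: Exact Cluster Recovery at the Cost of the Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves label complexity guarantees for uncertainty sampling with graph Laplacian classifiers. We add one projection step to Miller and Murray's Dirichlet Active Learning, keeping its Poisson propagation and its variance criterion. On any weighted graph, with any number of classes and any label distribution, the resulting method exactly recovers every cohesive cluster on which one class has a prescribed lead. The number of queries is linear in the weight of the decision boundary plus an exploration term, up to an effective resistance and one logarithm. This is optimal up to a constant on grids of dimension at least three. For balanced two-connected clusters, a variant is optimal up to logarithms on every bounded-degree graph, instance by instance. In the noiseless case the argument also covers unmodified Laplace learning. Finally, we find the exact limiting distribution of the queries of smallest-margin sampling, and prove that this rule is consistent if and only if its propagation operator solves a Poisson equation on a possibly signed and directed graph.

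## 1 Introduction

Uncertainty sampling fits a classifier, queries the point at which that classifier is least sure, and repeats. It is cheap and widely used, but it has a reputation for failure: the classifier may become confident about a region it has mislabeled and never look there again. Algorithms with guarantees usually prevent this with separate mechanisms, such as a random phase for finding clusters, bisection for finding boundaries, and majority votes for removing noise.

Miller and Murray (2023) proposed that one acquisition function could both explore and exploit. Their Dirichlet Active Learning (DiAL) spreads each label over a similarity graph by solving a Poisson equation, treats the accumulated pseudo-labels as Dirichlet parameters, and queries where the variance is large. They prove that well-separated clusters are visited, derive the late-stage query distribution formally for a Dirac kernel, and prove consistency when the labeled points are i.i.d. They leave open what the classifier does under its own queries, and they do not bound the number of labels it needs. We address both questions directly on the graph.

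### 1.1 Setup and main contributions

Let $\mathcal X$ be a set of $N$ vertices with symmetric weights $w(x,z)\ge0$ and no loops. A query at $x$ returns a label in $[K]$, $K\ge2$, drawn from a probability vector $\eta(x)$. As in the theory of Miller and Murray, a vertex may be queried repeatedly, with independent answers. Fix a Bayes labeling $y^*(x)\in\arg\max_k\eta_k(x)$, and let $\operatorname{cut}$ be the total weight of the edges whose ends have different Bayes labels. Our question is the following.

> *Can a learner that only queries where it is uncertain find every cluster, and locate its boundary exactly, with nearly as few labels as any learner?*

The contributions are as follows.

**1) Exact recovery on arbitrary graphs.** After a projection of the Dirichlet parameters, the answer is yes (Theorem 5). The expected number of queries is at most
$$\frac{12\,\ell\,R}{\gamma^2\Delta^2}\,\big(\tau N+2\operatorname{cut}+\operatorname{vol}(Z)\big).$$
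Here $\tau$ is the decay parameter of the propagation, $R$ is an effective resistance, $\gamma$ is the cohesion of the clusters sought, and $\ell$ is a logarithmic confidence parameter. The set $Z$ contains the vertices where the best class leads by less than $\Delta$. The three terms pay for exploration, for the boundary, and for class overlap. For noiseless labels, a similar bound holds for Laplace learning with its usual uncertainty scores (Theorem 7).

**2) Optimality.** For exact recovery, the bound is sharp up to a constant on grids of dimension at least three. On any bounded-degree graph, auxiliary edges reduce the cost of $R$ to logarithmic factors. A lower bound linear in the cut holds at every labeling with two-connected clusters (Corollary 8 and Proposition 9).

**3) An exact law of exploration and exploitation.** For two classes, and with the Poisson kernel held fixed, smallest-margin sampling queries $x$ with limiting frequency proportional to
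$$g(x,x)\,\frac{\tau+2\deg_{\rm cut}(x)}{|\eta_1(x)-\eta_2(x)|}.$$
Here $g$ is the Green's function and $\deg_{\rm cut}(x)$ is the weight of the cut edges at $x$ (Theorem 10).

**4) A characterization of Poisson propagation.** That rule is consistent for all label distributions without ties exactly when the inverse kernel matrix is strictly diagonally dominant with positive diagonal (Theorem 11). The Gaussian kernel already fails on three points. The original variance criterion is inconsistent for every fixed positive kernel that peaks strictly at its source (Proposition 12), so some change to DiAL is needed.

### 1.2 Previous work

#### 1.2.1 Exploration versus exploitation

Dasgupta (2011) describes how sampling bias makes uncertainty sampling inconsistent, and Mussmann and Liang (2018) relate it to local minima of the zero-one loss. Raj and Bach (2022) prove convergence of a randomized variant for linear models. Goetz and Tewari (2019) obtain consistency of local averaging rules by mixing in random queries.

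The closest work besides DiAL is that of Miller and Calder (2023). They show that a decay term $\tau$ makes minimum-norm uncertainty sampling explore, and they analyze a continuum model of a reweighted classifier. To our knowledge, no bound on the number of queries for exact recovery on general graphs was known for uncertainty sampling with a Laplacian-based classifier, even without noise.

#### 1.2.2 Graph-based learning

Exact recovery is known for combinatorial algorithms that combine random sampling with path bisection (Afshani et al., 2007; Dasarathy, Nowak and Zhu, 2015). The $S^2$ algorithm of the latter is analyzed for two classes on an unweighted graph. Its cost is linear in the number of boundary vertices up to logarithms, and a fixed noise rate multiplies this by a factor of order $\Delta^{-2}\log(N/\delta)$.

Theorem 5 allows weights, many classes and vanishing leads. When $R$ is bounded and the clusters are balanced, its bound does not depend on $N$. On graphs of large resistance the bound for $S^2$ can be smaller. Other work chooses all queries in advance (Guillory and Bilmes, 2009) or seeks approximate recovery under vertex expansion (Bressan et al., 2026).

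#### 1.2.3 Origin of the techniques

The product of cut and resistance comes from online mistake bounds on graphs (Herbster, Pontil and Wainer, 2005; Herbster and Pontil, 2006). Our counts of uncertain rounds use their energy argument and the standard analysis of follow-the-regularized-leader (Shalev-Shwartz, 2012). Those arguments do not show that a confident classifier is correct, which is the step supplied here.

The noise estimate uses the trace exponential method of Ahlswede and Winter (2002), with a normalization like that of Spielman and Srivastava (2011). The auxiliary edges adapt a construction of Herbster, Lever and Pontil (2008). Theorem 10 uses fluid limits as in queueing theory (Dai, 1995); when only one label occurs, its recursion is a form of kernel herding (Chen, Welling and Smola, 2010).

### 1.3 Summary of notation

Write $w(A,A')=\sum_{x\in A,z\in A'}w(x,z)$ and $\deg(x)=w(x,\mathcal X)$. Let $L$ be the combinatorial Laplacian. For $\tau>0$ put
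$$Q=L+\tau I,\qquad g=Q^{-1},\qquad c(x)=\frac1{g(x,x)},\qquad R=\max_x g(x,x).$$
For $U\subset\mathcal X$ put
$$\operatorname{per}(U)=\mathbf 1_U^TQ\mathbf 1_U=\tau|U|+w(U,U^c),\qquad \operatorname{vol}(U)=\sum_{x\in U}(\tau+\deg(x)).$$
For $u:\mathcal X\to\mathbb R^K$, let $\|u\|_Q^2=\sum_ku_k^TQu_k$. The Euclidean norm is $|\cdot|$, standard basis vectors are $e_k$ or $e_x$, and $\Sigma_K$ is the probability simplex. A set is *monochromatic* if $y^*$ is constant on it. The one-hot field $p^*(x)=e_{y^*(x)}$ satisfies
$$\|p^*\|_Q^2=\tau N+2\operatorname{cut}.\tag{1}$$

The $i$th query and answer are $(x^i,y^i)$. Among the first $n$ queries, $n_x$ are at $x$, and $S^n_k(x)$ of those return $k$. We may regard each vertex as holding its own i.i.d. sequence of answers, revealed in order.

## 2 Propagation operators and the projected Dirichlet field

We use the Poisson propagation $\mathcal K(z,x)=g(z,x)/g(z,z)$. Miller and Murray, building on Calder et al. (2020), also subtract the minimum of $g(z,\cdot)$ before normalizing; we omit that shift. The pseudo-labels are
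$$\alpha^n_k(x)=\sum_{i\le n:\,y^i=k}\mathcal K(x^i,x),\qquad\text{so that}\qquad (Q\alpha_k^n)(x)=c(x)S_k^n(x).$$
On a connected graph $g\preceq(\tau N)^{-1}\mathbf 1\mathbf 1^T+L^+$. Hence $R$ is at most $(\tau N)^{-1}$ plus the largest effective resistance between two vertices.

**Lemma 1.** *For all $u$ and $x$, we have $c(x)|u(x)|^2\le\|u\|_Q^2$ and $1/R\le c(x)\le\operatorname{vol}(x)$. The matrix $P_x=c(x)Q^{-1/2}e_xe_x^TQ^{-1/2}$ is an orthogonal projection of rank one.*

*Proof.* Apply Cauchy–Schwarz to $u_k(x)=(Q^{-1/2}e_x)^T(Q^{1/2}u_k)$, using $|Q^{-1/2}e_x|^2=g(x,x)$. The same identity shows that $P_x$ is a projection. Taking $u$ to be the indicator of $x$ gives $c(x)\le\operatorname{vol}(x)$. ∎

DiAL places the distribution $\operatorname{Dir}(\alpha^n(x)+\alpha_0)$ at $x$, where $\alpha_0$ is a constant prior. We project this field, in the energy norm, onto the nonnegative fields of constant total concentration $B$:
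$$p^n=\operatorname*{arg\,min}_{p:\mathcal X\to\Sigma_K}\ \|Bp-\alpha^n-\alpha_0\|_Q^2 .$$
Our belief at $x$ is $\operatorname{Dir}(Bp^n(x))$, supported on a face of the simplex if some parameters vanish. The classifier is $\hat y^n(x)=\arg\max_kp_k^n(x)$.

When the nonnegativity constraints are inactive, $Bp^n_k=B/K+\alpha^n_k-\frac1K\sum_j\alpha^n_j$. In that case $\hat y^n$ is the original Dirichlet Learning classifier. In general, expanding the square shows that $p^n$ maximizes
$$F_n(p)=\sum_{i\le n}c(x^i)\,p_{y^i}(x^i)-\frac B2\|p\|_Q^2.\tag{2}$$
In particular, $\alpha_0$ plays no role.

**Lemma 2.** *If $p^n_j(x)>0$, then for every $k$,*
$$B\,\big[Q(p^n_j-p^n_k)\big](x)\le c(x)\big(S^n_j(x)-S^n_k(x)\big).$$

*Proof.* Moving a little mass at $x$ from class $j$ to class $k$ is feasible. The derivative of $F_n$ in this direction is therefore nonpositive. ∎

## 3 Query point selection

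The Dirichlet Variance of the projected field, that is, the trace of its covariance, equals
$$\frac{G^n(x)}{B+1},\qquad\text{where } G^n(x)=1-|p^n(x)|^2.$$
Since $(\max_kp_k)^2\le|p|^2\le\max_kp_k$ on the simplex,
$$1-\max_kp^n_k(x)\le G^n(x)\le2\big(1-\max_kp^n_k(x)\big).\tag{3}$$

**Definition 3 (Projected DiAL).** Given $\tau>0$, $\gamma,\Delta\in(0,\frac12]$ and $\ell\ge12$, set
$$B=\frac{\ell}{\gamma\Delta},\qquad\varepsilon=\frac\gamma6,\qquad M(x)=\left\lceil\frac{4B\operatorname{vol}(x)}{\Delta\,c(x)}\right\rceil .$$
Call $x$ *available* if it has been queried fewer than $M(x)$ times. Start with no labels. While some available vertex has $G^n(x)>\varepsilon$, query an available vertex of largest Dirichlet Variance. Let $T$ be the number of queries made, and output $\hat y=\hat y^T$.

The proofs use only that the chosen vertex is available and has $G^n(x)>\varepsilon$. They therefore also cover proportional sampling among such vertices.

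Each update is a sparse convex quadratic program. This costs more than DiAL's single linear solve, but no dense matrix is stored, and $c(x)$ is needed only at queried vertices. For $K=2$ the rule is a weighted graph version of the margin rule of Tong and Koller (2001).

## 4 Theory

### 4.1 Summary of results and discussion

An uncertainty sampler can fail by staying uncertain for too long, or by becoming confident and wrong. An energy argument excludes the first failure.

The second is excluded by a property of the Laplacian. If the field is nearly one-hot everywhere, then any set that is assigned class $j$, and is well connected to vertices assigned other classes, emits a large flux of class $j$. So does a set large enough for the decay term $\tau$ to matter. By Lemma 2, this flux must be supplied by observed labels of class $j$ inside the set. A matrix martingale shows that noise cannot supply it, simultaneously for all sets.

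Section 4.2 carries this out, and Section 4.3 treats optimality. Sections 4.4 and 4.5 remove the nonnegativity constraint and the stopping rule and study the long-run behavior. For that unconstrained rule our results are asymptotic, and we claim no finite-sample rate.

### 4.2 Cluster recovery guarantees

**Definition 4.** A set $C\subset\mathcal X$ is a *$\gamma$-cluster* if every nonempty $W\subset C$ contains a nonempty $U$ with
$$\tau|U|+w(U,C\setminus W)\ge\gamma\operatorname{per}(U).$$

No separation between clusters or spectral gap is required.

**Example A (connected sets).** Suppose that degrees are at most $D$, where $D\geq1$. Let $C$ be connected by edges of weight at least $1$, with $w(C,C^c)\le A\tau|C|$. Then $C$ is a $\gamma$-cluster for $\gamma=\min\{1/D,1/(A+1)\}$. For $W=C$ take $U=C$. Otherwise take $U$ to be one vertex of $W$ joined to $C\setminus W$ by such an edge.

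**Example B (no bound on degrees).** Let $A\ge2$ and $w(C,C^c)\le\tau|C|$. Suppose that $w(W,C^c)\le A\,w(W,C\setminus W)$ whenever $W\subset C$ and $|W|\le|C|/2$. Then $C$ is a $\frac1{A+1}$-cluster. One may always take $U=W$, because larger sets satisfy $w(W,C^c)\le2\tau|W|$.

**Theorem 5.** *Consider any weighted graph and any $\eta$. Let $Z\subset\mathcal X$ be any set such that*
$$\eta_{y^*(x)}(x)-\eta_j(x)\ge\Delta\qquad\text{for all }x\notin Z,\ j\ne y^*(x).$$
*Put $\Lambda=\tau N+2\operatorname{cut}+\operatorname{vol}(Z)$. Then Projected DiAL satisfies*
$$\mathbb E\,T\le\frac{12\,\ell\,R\,\Lambda}{\gamma^2\Delta^2}.$$
*With probability at least $1-2Ke^{-\ell}\min\{N,\mathbb ET\}$, both of the following hold.*

*(a) $\hat y=y^*$ on every monochromatic $\gamma$-cluster disjoint from $Z$.*

*(b) At most $2\gamma\big(2\operatorname{cut}+\operatorname{vol}(Z)\big)/\tau$ vertices outside $Z$ are misclassified.*

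**Remark.** The parameters $\tau,\gamma,\Delta$ set the resolution of the output. The theorem holds for every choice of them, and the algorithm does not know $Z$ or the cut. The choice $\ell=\max\{12,\log(2KN/\delta)\}$ gives failure probability at most $\delta$. Given an upper bound $\bar\Lambda$ on $\Lambda$, it suffices to take $\ell=O(\log(KR\bar\Lambda/(\gamma\Delta\delta)))$, which does not involve $N$.

For example, let the two classes be bounded-degree expanders of equal size, joined by $k\ge1$ edges. With $\tau=2k/N$ the resistance $R$ is bounded. Exact recovery then takes $O(k\Delta^{-2}\log(k/(\Delta\delta)))$ expected queries, however large the graph is.

#### 4.2.1 A flux criterion for correctness

**Lemma 6.** *Let $\gamma\le\frac12$ and $\varepsilon<\frac12$. Let $u:\mathcal X\to\mathbb R_+^K$ satisfy $\sum_ku_k\le1$ everywhere and $\max_ku_k\ge1-\varepsilon$ outside $Z$. Put $\hat y=\arg\max_ku_k$ and*
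$$E_{jk}=\{x\notin Z:\ \hat y(x)=j,\ y^*(x)=k\}.$$
*Suppose that for all $j\ne k$ and all nonempty $U\subset E_{jk}$,*
$$\sum_{x\in U}\big[Q(u_j-u_k)\big](x)<(\gamma-3\varepsilon)\operatorname{per}(U).\tag{4}$$
*Then conclusions (a) and (b) of Theorem 5 hold.*

*Proof.* Let $O_j=\{z\notin Z:\hat y(z)\ne j\}$, and for $U\subset E_{jk}$ let $a(U)=\tau|U|+w(U,O_j)$. The function $v=u_j-u_k$ is at least $1-2\varepsilon$ on $U$, at most $\varepsilon$ on $O_j$, and at most $1$ everywhere. The edges from $U$ to the complement of $U\cup O_j$ have total weight $\operatorname{per}(U)-a(U)$. Therefore
$$\begin{aligned}\sum_{x\in U}(Qv)(x)&=\tau\sum_{x\in U}v(x)+\sum_{x\in U,\,z\notin U}w(x,z)\big(v(x)-v(z)\big)\\&\ge(1-2\varepsilon)\operatorname{per}(U)-\varepsilon\,w(U,O_j)-\big(\operatorname{per}(U)-a(U)\big)\\&\ge a(U)-3\varepsilon\operatorname{per}(U).\end{aligned}$$
Combining this with (4) gives
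$$a(U)<\gamma\operatorname{per}(U)\qquad\text{for all nonempty }U\subset E_{jk}.\tag{5}$$

Let $C$ be a $\gamma$-cluster of class $k$ disjoint from $Z$, and suppose that $W=C\cap E_{jk}$ is nonempty for some $j\neq k$. Since $C\setminus W\subset O_j$, Definition 4 supplies a set $U$ that violates (5). This proves (a).

For (b), apply (5) to a nonempty $U=E_{jk}$. A vertex outside $U\cup O_j$ lies in $Z$ or has Bayes label different from $k$. Thus
$$\tau|U|\le a(U)<\frac{\gamma}{1-\gamma}\big(\operatorname{per}(U)-a(U)\big)\le2\gamma\,w\big(U,\ Z\cup\{y^*\ne k\}\big).$$
Summing over the disjoint sets $E_{jk}$ proves (b). ∎

#### 4.2.2 Proof of Theorem 5

The stopping time $T$ is bounded by $\sum_xM(x)$. Conditional expectations below are taken given the past and the next query point. Let $V\le\min\{N,T\}$ be the number of distinct vertices queried.

**Part 1: The number of queries.** Fix $i$ and write $x=x^i$, $y=y^i$. For a feasible $p$, let $r=\|p-p^{i-1}\|_Q$. Strong concavity of (2) gives $F_{i-1}(p)\le F_{i-1}(p^{i-1})-\frac B2r^2$. Lemma 1 gives $c(x)\big(p_y(x)-p_y^{i-1}(x)\big)\le\sqrt{c(x)}\,r$. Adding these and maximizing over $r$, we obtain
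$$F_i(p^i)\le F_{i-1}(p^{i-1})+c(x)\,p_y^{i-1}(x)+\frac{c(x)}{2B}.$$
Sum over $i\le T$, and use $F_0\le0$, $F_T(p^*)\le F_T(p^T)$ and (1). This yields
$$\sum_{i\le T}c(x^i)\Big(p^*_{y^i}(x^i)-p^{i-1}_{y^i}(x^i)-\frac1{2B}\Big)\le\frac B2(\tau N+2\operatorname{cut}).\tag{6}$$

With $k=y^*(x)$, the conditional expectation of $p^*_y(x)-p_y^{i-1}(x)$ is
$$\sum_jp_j^{i-1}(x)\big(\eta_k(x)-\eta_j(x)\big)\ge0.$$
If $x\notin Z$, it is at least $\Delta(1-p_k^{i-1}(x))$. This is at least $\Delta\varepsilon/2$, by (3) and the query rule. Also $B\Delta\varepsilon=\ell/6\ge2$, so $1/(2B)\le\Delta\varepsilon/4$.

By Lemma 1, $c(x)M(x)\le5B\operatorname{vol}(x)/\Delta$. Let $T'$ be the number of queries outside $Z$. Taking expectations in (6) gives
$$\frac{\Delta\varepsilon}{4R}\,\mathbb ET'\le\frac B2(\tau N+2\operatorname{cut})+\frac{5\operatorname{vol}(Z)}{2\Delta}.$$
There are at most $5RB\operatorname{vol}(Z)/\Delta$ queries in $Z$. Using $1/(\Delta\varepsilon)\le B/2$ and $\varepsilon\le1/5$, we conclude that
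$$\mathbb ET\le\frac{2RB}{\Delta\varepsilon}(\tau N+2\operatorname{cut})+\frac{10RB}{\Delta}\operatorname{vol}(Z)\le\frac{2RB\Lambda}{\Delta\varepsilon}=\frac{12\,\ell R\Lambda}{\gamma^2\Delta^2}.$$

**Part 2: Confidence outside $Z$.** Let $x\notin Z$ and $k=y^*(x)$. Call $x$ *misleading* if, among its first $M(x)$ answers, the count of $k$ minus the count of some $j\neq k$ is at most $M(x)\Delta/2$. Since $M(x)\ge4B/\Delta$, Hoeffding's inequality bounds the probability of this by
$$Ke^{-M(x)\Delta^2/8}\le Ke^{-B\Delta/2}\le Ke^{-\ell}.$$
Whether $x$ is ever queried is independent of its own answers. Hence the probability that some queried vertex is misleading is at most $Ke^{-\ell}\,\mathbb EV$.

Suppose that none is, and let $x\notin Z$ be unavailable at time $T$. For each $j\ne k$,
$$c(x)\big(S_j^T(x)-S_k^T(x)\big)<-2B\operatorname{vol}(x)\le B\big[Q(p^T_j-p^T_k)\big](x),$$
where the last step uses $|p_j^T-p_k^T|\le1$. Lemma 2 forces $p_j^T(x)=0$, so $p^T(x)=e_k$. Available vertices have $G^T\le\varepsilon$ by the stopping rule. By (3), $\max_kp^T_k\ge1-\varepsilon$ everywhere outside $Z$.

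**Part 3: Uniform control of the noise.** Fix a class $j$ and define
$$\xi^i=\mathbf 1\{x^i\notin Z\}\big(\mathbf 1\{y^i=j\}-\mathbf 1\{y^i=y^*(x^i)\}\big),\qquad X^n=\sum_{i\le n}\xi^iP_{x^i}.$$
Suppose that $x^i\notin Z$ has Bayes label $k\ne j$. At that vertex $\eta_k-\eta_j\ge\Delta(\eta_k+\eta_j)$, so
$$\eta_k\ge\frac{1+\Delta}{1-\Delta}\,\eta_j\ge e^{2\Delta}\eta_j.$$
The conditional expectation of $e^{2\Delta\xi^i}$ is then $1+(e^{2\Delta}-1)(\eta_j-e^{-2\Delta}\eta_k)\le1$. In all other cases $\xi^i=0$.

Because $P_{x^i}$ is a projection,
$$\exp(2\Delta\xi^iP_{x^i})=I+(e^{2\Delta\xi^i}-1)P_{x^i},$$
and the conditional expectation of this matrix is $\preceq I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. It follows that $\operatorname{tr}\exp(2\Delta X^n)$ is a supermartingale, and so $\mathbb E\operatorname{tr}\exp(2\Delta X^T)\le N$.

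The matrix $X^T$ at the stopping time has rank at most $V$, and $\gamma B\Delta=\ell$. Therefore
$$\operatorname{tr}\exp(2\Delta X^T)\ge N-V+e^{\ell}\,\mathbf 1\{\lambda_{\max}(X^T)\ge\gamma B/2\}.$$
Taking expectations gives $\mathbb P(\lambda_{\max}(X^T)\ge\gamma B/2)\le e^{-\ell}\,\mathbb EV$. With probability at least $1-Ke^{-\ell}\,\mathbb EV$, we thus have $\lambda_{\max}(X^T)<\gamma B/2$ for all $K$ choices of $j$.

**Part 4: Conclusion.** Work on the good events of Parts 2 and 3. Let $j\neq k$ and let $U\subset E_{jk}$ be nonempty. Evaluating the quadratic form from Part 3 at $Q^{1/2}\mathbf 1_U$ gives
$$\sum_{x\in U}c(x)\big(S^T_j(x)-S^T_k(x)\big)<\frac{\gamma B}2\operatorname{per}(U).$$
On $U$ we have $p_j^T>0$, so Lemma 2 applies. Since $\gamma/2=\gamma-3\varepsilon$, it gives (4) for $u=p^T$. Lemma 6 completes the proof. ∎

#### 4.2.3 Laplace learning

Lemma 6 also applies to an existing method without any change. Suppose that the labels are noiseless. Let $u^n$ minimize $\|u\|_Q^2$ subject to $u(x^i)=e_{y^i}$ for $i\le n$. This is Laplace learning (Zhu, Ghahramani and Lafferty, 2003) with a decay term (Kveton et al., 2010).

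Query an unlabeled vertex minimizing $s(u^n(x))$, where $s$ is one of three scores: the largest entry, the gap between the two largest entries, or the squared norm. The last choice is the rule of Miller and Calder (2023) without their reweighting.

**Theorem 7.** *Let $\gamma\in(0,\frac12]$. On any weighted graph, $\min_xs(u^n(x))\ge1-\gamma/4$ in all but at most*
$$64\,R\,(\tau N+2\operatorname{cut})/\gamma^2$$
*rounds. Whenever this inequality holds, $\arg\max_ku^n_k=y^*$ on every monochromatic $\gamma$-cluster.*

*Proof.* Put $\varepsilon=\gamma/4$. The maximum principle gives $u_k^n\ge0$ and $\sum_ku^n_k\le1$. On such vectors, each score satisfies $2\max_ku_k-1\le s(u)\le\max_ku_k$.

The increment $u^{n+1}-u^n$ vanishes on the first $n$ query points, and $Qu^n$ vanishes elsewhere. Hence
$$\|u^{n+1}\|_Q^2-\|u^n\|_Q^2=\|u^{n+1}-u^n\|_Q^2.$$
If $\min_x s(u^n(x))<1-\varepsilon$, the queried vertex has $\max_ku^n_k<1-\varepsilon/2$. By Lemma 1, the right side is then at least $\varepsilon^2/(4R)$. Since $\|u^n\|_Q^2\le\|p^*\|_Q^2$ for all $n$, the first claim follows from (1).

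In any other round $\max_ku_k^n\ge1-\varepsilon$ everywhere. Misclassified vertices are unlabeled, so the left side of (4) is zero. Apply Lemma 6 with $Z=\emptyset$. ∎

**Remark.** The proof also covers the classical case $\tau=0$, on a connected graph with a nonempty initial labeled set. Each increment vanishes at a labeled vertex, so $R$ may be replaced by the largest effective resistance $R_{\rm eff}$. Definition 4 is needed only for sets $W$ containing no labeled vertex.

Consequently, on an unweighted graph with degrees at most $D\ge2$, all but $128D^2R_{\rm eff}\operatorname{cut}$ rounds classify correctly every connected monochromatic set that contains a label. Plain uncertainty sampling thus resolves every cluster it has seen, and the role of $\tau$ is to make it see the others.

### 4.3 Optimality of the label complexity

In this section the graph is connected and unweighted, with $N\ge4$ and degrees at most $D$. A *component* of a labeling is a maximal connected monochromatic set. For $\phi>0$, let $\mathcal H(\phi)$ be the set of labelings whose components all satisfy $w(C,C^c)\le\phi|C|$.

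**Corollary 8.** *Let $y^*\in\mathcal H(\phi)$, suppose that the hypothesis of Theorem 5 holds with $Z=\emptyset$, and let $\ell=\max\{12,\log(2KN/\delta)\}$. Projected DiAL outputs $y^*$ with probability at least $1-\delta$ in each of the following settings.*

*(i) With $\tau=\phi$ and $\gamma=1/D$. In this case $\mathbb ET\le24D^2\ell R\,\phi N/\Delta^2$.*

*(ii) With suitable $\tau$ and $\gamma$, after adding $O(N\log N)$ weighted edges that depend only on the graph. In this case $\mathbb ET=O\big(D^2\ell\,(1+\phi N\log^2N)/\Delta^2\big)$.*

*Proof.* For (i), note that $2\operatorname{cut}=\sum_Cw(C,C^c)\le\phi N$, and apply Example A and Theorem 5.

For (ii), number the vertices $1,\dots,N$ in the depth-first order of a spanning tree. The traversal uses each tree edge twice, so a set $C$ separates at most $2w(C,C^c)$ consecutive pairs. Choose the integer $h$ with $N/4<2^h\le N/2$. For $0\le r<h$, add weight $2^{-r}$ to every pair $\{i,i+2^r\}$.

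Degrees grow by at most $4$. At most $2^r$ pairs of scale $r$ straddle a given consecutive pair, so $w(C,C^c)$ grows by a factor of at most $1+2h$. Take $\tau=(1+2h)\phi$ and $\gamma=1/(D+4)$. Then every original component is a $\gamma$-cluster, and $\Lambda\le2\tau N$.

It remains to bound $R$. Fix a function $f$ and a vertex $i$. By symmetry, assume $i+2^h-1\le N$. Let $a_r$ be the average of $f$ on $\{i,\dots,i+2^r-1\}$, and let $\mathcal E_r$ be the energy of $f$ on the added edges of scale $r$. Cauchy–Schwarz gives
$$|a_r-a_{r+1}|\le\tfrac12\sqrt{\mathcal E_r},\qquad a_h^2\le\frac4{\tau N}\cdot\tau|f|^2.$$
Telescoping and applying Cauchy–Schwarz again gives $f(i)^2\le\big(\frac h4+\frac4{\tau N}\big)f^TQf$. Taking $f=g(i,\cdot)$ shows that $R\le\frac h4+\frac4{\tau N}$. Hence $R\Lambda\le h\tau N/2+8$, and Theorem 5 applies. ∎

For the lower bounds, let $K=2$, $\Delta\le\frac12$ and $\delta\le\frac1{16}$, and let each answer be correct with probability $(1+\Delta)/2$. An algorithm is *$\delta$-correct* on a set of labelings if it identifies each of them with probability at least $1-\delta$.

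**Proposition 9.**

*(i) Let $y^*\in\mathcal H(\phi)$ have two-connected components. Every algorithm that is $\delta$-correct on $\mathcal H(2(D+1)\phi)$ satisfies, at $y^*$,*
$$\mathbb ET\ge\frac{\operatorname{cut}\cdot\log(1/\delta)}{3D\Delta^2}.$$

*(ii) On the grid $\{1,\dots,m\}^d$ with $m\ge4$, every algorithm that is $\delta$-correct on $\mathcal H(4d/m)$ satisfies, at some labeling in that set,*
$$\mathbb ET\ge\frac{m^{d-1}\log(m^{d-1}/\delta)}{6\Delta^2}.$$

*Proof.* We use the change-of-measure inequality of Kaufmann, Cappé and Garivier (2016, Lemma 1). If two models differ only at $x$, then the expected number of queries at $x$, times the relative entropy of one answer, is at least the binary relative entropy between the two probabilities of any event determined at the stopping time.

Let $y^{(x)}$ be the labeling $y$ flipped at $x$, and suppose that the algorithm is $\delta$-correct on both. Put $b=\mathbb P_{y^{(x)}}(\text{output}=y)\le\delta$. One answer has relative entropy $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. Writing $T_x$ for the number of queries at $x$, we get
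$$3\Delta^2\,\mathbb E_yT_x\ge\tfrac34\log\tfrac1b-\log2\ge\tfrac12\log\tfrac1b.\tag{7}$$

(i) At least $2\operatorname{cut}/D$ vertices meet a cut edge. Flip one of them, $x$, in a component $C$. Then $C\setminus\{x\}$ is connected, and its boundary is at most
$$w(C,C^c)+D\le(D+1)\phi|C|\le2(D+1)\phi\,|C\setminus\{x\}|.$$
The opposite components adjacent to $x$ merge with it into a set $C'$. Its boundary is at most $(D+1)\phi|C'|$ for the same reason. Thus the flipped labeling lies in $\mathcal H(2(D+1)\phi)$, and we may sum (7) over these vertices.

(ii) Label the $k=m^{d-1}$ vertices of layer $\lceil m/2\rceil$ arbitrarily, with class 1 below and class 2 above. Each class is connected and has at least $m^d/4$ vertices, and the cut is at most $dk$. So all $2^k$ labelings lie in $\mathcal H(4d/m)$.

Under each labeling, the probabilities of outputting its $k$ neighbors sum to at most $\delta$. The average of $b$ over $y$ and $x$ is therefore at most $\delta/k$. Average (7) and apply Jensen's inequality. ∎

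On the grid, the normalized cosine eigenvectors have squared entries at most $2^d/N$. The eigenvalue indexed by $k\in\{0,\dots,m-1\}^d$ is at least $4|k|^2/m^2$. Thus
$$R\le\frac1{\tau N}+\frac{2^d}N\sum_{k\ne0}\frac{m^2}{4|k|^2},$$
which is $O_d(1)$ when $d\ge3$ and $\tau N\ge1$. Corollary 8(i) then matches Proposition 9(ii) up to a constant depending only on $d$, jointly in $m$, $\Delta$ and $\delta$.

On a general graph, suppose that the components are two-connected and each has at least $\beta N$ vertices. Then $y^*\in\mathcal H(\phi)$ for $\phi=\operatorname{cut}/(\beta N)$. For fixed $D$ and $\beta$, Corollary 8(ii), applied with $2(D+1)\phi$, matches Proposition 9(i) up to logarithms of $N$ at that very labeling.

**Example C (overlapping classes in the continuum).** Let the data be uniform on $[0,1]^d$, $d\ge3$. Let the Bayes boundary be the graph of a Lipschitz function with values in $[\frac14,\frac34]$. Suppose that $|\eta_1-\eta_2|$ is comparable to the vertical distance from the boundary raised to the power $\kappa-1$, where $\kappa\ge1$.

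Take the cells of side $1/m$ as vertices, and answer a query with the label of a uniform point of the cell. Let $Z$ consist of the $O(m^{d-1})$ cells within vertical distance $1/m$ of the boundary. For large $m$, the remaining cells form two connected sets, each of size comparable to $m^d$. We may take $\Delta\asymp m^{1-\kappa}$, $\tau\asymp1/m$, $\gamma\asymp1$ and $\ell\asymp\log m$.

Theorem 5 gives expected excess risk $O(m^{-\kappa})$ from at most $n\asymp m^{2\kappa+d-3}\log m$ expected queries. The rate is $(\log n/n)^{\kappa/(2\kappa+d-3)}$. Its exponent is the minimax active learning exponent of Castro and Nowak (2008) for Lipschitz boundaries.

### 4.4 Derivation of asymptotic exploitation

From now on $K=2$ and the kernel $\mathcal K$ is arbitrary. Put
$$\mu_x=\eta_1(x)-\eta_2(x),\qquad\sigma_x=\operatorname{sign}\mu_x,\qquad f^n=\alpha_1^n-\alpha_2^n=AS^n,$$
where $A_{xz}=\mathcal K(z,x)$ and $S^n=S^n_1-S^n_2$. The Dirichlet Learning classifier is the sign of $f^n$.

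*Margin sampling* chooses
$$x^{n+1}\in\operatorname*{arg\,min}_{x\in\mathcal X}|f^n(x)|.$$
Ties are broken by any fixed rule based on the past and on independent randomness. For the Poisson kernel, $G^n=\frac12\big(1-(f^n/B)^2\big)$ as long as $\|f^n\|_\infty\le B$. So margin sampling is Projected DiAL with $B=\infty$.

Call a matrix $H$ *dominant* if $H_{xx}>\sum_{z\ne x}|H_{xz}|$ for all $x$. Equivalently,
$$(Hf)(x)=\tau_xf(x)+\sum_{z\ne x}w_{xz}\big(f(x)\pm f(z)\big)\qquad\text{with }\tau_x>0,\ w_{xz}\ge0.$$
Thus $A^{-1}$ is dominant exactly when the propagation solves a Poisson equation with decay on a signed directed graph.

**Theorem 10.** *Suppose that $H=A^{-1}$ is dominant and that $\mu_x\ne0$ for all $x$. Put $q_x=\sigma_x(H\sigma)_x/|\mu_x|>0$ and $\Gamma=\sum_xq_x$. Under margin sampling, almost surely,*
$$\frac{n_x}n\to\frac{q_x}\Gamma\qquad\text{and}\qquad\frac{f^n(x)}n\to\frac{\sigma_x}\Gamma\qquad\text{for all }x.$$
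*For the Poisson kernel, $H=\operatorname{diag}(g(x,x))\,Q$ is dominant and*
$$q_x=g(x,x)\,\frac{\tau+2\deg_{\rm cut}(x)}{|\mu_x|}.$$

The term $\tau$ is persistent exploration, and the term $2\deg_{\rm cut}$ is supported exactly on the Bayes boundary. The second limit says that the sampling bias cancels the smoothing of the kernel: however widely each label is spread, the rescaled field converges to a step function.

*Proof.* **Part 1: Limit paths.** Apply the strong law of large numbers to each vertex's answers. Almost surely, $\max_{i\le n}|S^i(x)-\mu_x\,i_x|=o(n)$ for all $x$. Fix such an outcome.

Let $\nu^n_x:[0,1]\to[0,1]$ interpolate linearly the values $i_x/n$ at the times $i/n$. These functions are nondecreasing and 1-Lipschitz. Consider any subsequence along which they converge uniformly, with limit $\nu$. Then $\nu(0)=0$ and $\sum_x\nu_x(t)=t$.

Along this subsequence, $\sigma_xf^{\lfloor nt\rfloor}(x)/n$ converges uniformly to $u_x(t)$, where
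$$Ju=\nu,\qquad J_{xz}=\frac{\sigma_xH_{xz}\sigma_z}{|\mu_x|}.$$
The matrix $J$ is dominant. Call $x$ *active* at time $t$ if $|u_x(t)|$ equals $\theta(t):=\min_z|u_z(t)|$. If $x$ is not active, uniform convergence and the query rule show that $\nu_x$ is constant near $t$.

**Part 2: Active coordinates increase at the maximal speed.** Let $u_{(1)}\le\dots\le u_{(N)}$ be the ordered coordinates, which are Lipschitz. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. We discard a null set of times so that the functions $\pm u_x$ and $u_{(i)}$ are differentiable, and any two that agree at a remaining time have the same derivative there.

Since $\sum_x\dot\nu_x=1$, we have $\dot u\ne0$. If $x$ maximizes $|\dot u_x|$, then
$$\operatorname{sign}(\dot u_x)\,\dot\nu_x\ge\Big(J_{xx}-\sum_{z\ne x}|J_{xz}|\Big)\|\dot u\|_\infty>0.$$
As $\dot\nu_x\ge0$, it follows that $\dot u_x>0$ and $\dot\nu_x>0$. In particular $x$ is active. Any other active $z$ has $u_z=\pm u_x$, so it also maximizes $|\dot u_z|$. Hence
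$$\dot u_z=\|\dot u\|_\infty\qquad\text{for every active }z.\tag{8}$$

**Part 3: The lowest coordinate is always active.** We show by downward induction on $i$ that $\theta=\min_{l\le i}|u_{(l)}|$ at all times. This is clear for $i=N$. Assume it for some $i\ge2$, and put $\psi=u_{(i-1)}+u_{(i)}$.

Where $\psi<0$, every $l<i$ has $u_{(l)}\le-|u_{(i)}|$. The induction hypothesis then shows that $u_{(i)}$ is active. By (8), $\dot\psi\ge0$ almost everywhere on $\{\psi<0\}$. Since $\psi(0)=0$, we conclude that $\psi\ge0$ at all times. Thus $|u_{(i-1)}|\le u_{(i)}$, which gives the claim for $i-1$.

**Part 4: Identification of the limit.** By Part 3 and (8), $\dot u_{(1)}=\|\dot u\|_\infty$ almost everywhere. So $u_{(N)}-u_{(1)}$ is nonincreasing, and it starts at zero. All coordinates of $u$ therefore coincide. Since $J\mathbf 1=q$ and $\sum_x\nu_x(t)=t$, we obtain
$$u(t)=\frac t\Gamma\mathbf 1,\qquad\nu(t)=\frac t\Gamma\,q.$$
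All subsequential limits are the same, so by Arzelà–Ascoli the whole sequence converges. Set $t=1$. ∎

**Remark.** The proof needs only $|f^n(x^{n+1})|\le\min_x|f^n(x)|+o(n)$. By Borel–Cantelli, this holds for proportional sampling with probabilities proportional to $e^{-\lambda|f^n(x)|}$, for any fixed $\lambda>0$.

### 4.5 Consistency of the Dirichlet Learning classifier

Call a query rule *consistent* if, for every $\eta$ with all $\mu_x\ne0$, almost surely $\sigma_xf^n(x)>0$ for all $x$ and all large $n$.

**Theorem 11.** *For any real kernel on a finite pool, margin sampling is consistent if and only if $A$ is invertible and $A^{-1}$ is dominant.*

*Proof.* Sufficiency follows from Theorem 10. For necessity, assume consistency and consider distributions with $|\mu_x|=\frac12$ everywhere.

We first show that every vertex is queried infinitely often, almost surely. Otherwise, for some $x$ and $r$, there is positive probability that $x$ is queried exactly $r$ times and that $\sigma_xf^n(x)>0$ eventually. This event involves the answers at $x$ only through the first $r$. Replacing $\mu_x$ by $-\mu_x$ gives those answers an equivalent law, so the event still has positive probability. That contradicts consistency for the new distribution. It follows that $\sigma_xS^n(x)\to\infty$ for every $x$.

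If $A$ is singular, take $v\ne0$ with $v^TA=0$, and choose signs with $\sigma_xv_x\ge0$. Consistency gives $v^Tf^n>0$ eventually. This is impossible, since $v^Tf^n=v^TAS^n=0$.

Finally, suppose that row $x$ of $H=A^{-1}$ has $H_{xx}\le\sum_{z\ne x}|H_{xz}|$. Choose $\sigma_x=1$, and $\sigma_zH_{xz}\le0$ for $z\ne x$. Consider a large $n$ with $x^{n+1}=x$. All signs of $f^n$ are correct, and $|f^n|$ is smallest at $x$. Hence
$$S^n(x)=(Hf^n)(x)=H_{xx}|f^n(x)|-\sum_{z\ne x}|H_{xz}|\,|f^n(z)|\le0.$$
There are infinitely many such $n$, contradicting $S^n(x)\to\infty$. ∎

**Example D (Gaussian kernel).** On three equally spaced collinear points, the Gaussian kernel takes the values $1,a,a^4$ for some $a\in(0,1)$. The middle row of $A^{-1}$ is a positive multiple of $(-a,\,1+a^4,\,-a)$. For $0.55\le a<1$ we have $1+a^4<2a$, so margin sampling is inconsistent.

We finish with the original, unprojected criterion. With $\beta^n=\alpha^n_1+\alpha^n_2+2\alpha_0$ and $\alpha_0>0$, it is
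$$\mathcal A_{var}=\frac{1-(f^n/\beta^n)^2}{2(\beta^n+1)}.$$

**Proposition 12.** *Let $N\ge2$, $\mathcal K(x,x)=1$, and $0<\mathcal K(z,x)<1$ for $z\ne x$, as holds for the Poisson kernel on a connected graph. Suppose that queries maximize $\mathcal A_{var}$ over $\mathcal X$, or are drawn proportionally to $e^{\lambda_n\mathcal A_{var}}$ for any $\lambda_n\ge0$. Then there is an $\eta$ with all $\mu_x\neq0$ for which some vertex is almost surely misclassified infinitely often.*

*Proof.* Let $k_-$ and $k_+$ be the smallest and largest off-diagonal values of $\mathcal K$. Choose $s>0$ so small that $r=s/k_-$ satisfies
$$r<\frac12\qquad\text{and}\qquad\frac{1-s^2}{k_++r}>\frac1{1-r}.$$
Fix $x$, and set $\mu_x=-s^2$ and $\mu_z=s$ for $z\ne x$. The strong law gives
$$f^n(x)\ge sk_-(n-n_x)-s^2n-o(n).$$

Consider the event that $f^n(x)\le0$ for all large $n$. On it, $n_x\ge(1-r-o(1))n$, and hence $\beta^n(x)\ge(1-r-o(1))n$. For $z\ne x$,
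$$k_-n\le\beta^n(z)\le(k_++r+o(1))n,\qquad|f^n(z)|\le(s+o(1))\beta^n(z).$$
So $\mathcal A_{var}(z)>\mathcal A_{var}(x)$ eventually. From then on, either policy selects $x$ with conditional probability at most $\frac12$. The strong law for bounded martingale differences gives $\limsup n_x/n\le\frac12<1-r$. The event therefore has probability zero. ∎

This does not conflict with the consistency theorem of Miller and Murray, in which the labeled points are i.i.d. and the kernel shrinks.

## References

P. Afshani, E. Chiniforooshan, R. Dorrigiv, A. Farzan, M. Mirzazadeh, N. Simjour and H. Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. *COCOON*, 2007.

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 48, 2002.

M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito and S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.

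J. Calder, B. Cook, M. Thorpe and D. Slepčev. Poisson learning: Graph based semi-supervised learning at very low label rates. *ICML*, 2020.

R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Trans. Inf. Theory*, 54, 2008.

Y. Chen, M. Welling and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

J. G. Dai. On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. *Ann. Appl. Probab.*, 5, 1995.

G. Dasarathy, R. Nowak and X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.

S. Dasgupta. Two faces of active learning. *Theoret. Comput. Sci.*, 412, 2011.

J. Goetz and A. Tewari. Not all are made equal: Consistency of weighted averaging estimators under active learning. arXiv:1910.05321, 2019.

A. Guillory and J. Bilmes. Label selection on graphs. *NeurIPS*, 2009.

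M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. *NeurIPS*, 2008.

M. Herbster and M. Pontil. Prediction on a graph with a perceptron. *NeurIPS*, 2006.

M. Herbster, M. Pontil and L. Wainer. Online learning over graphs. *ICML*, 2005.

E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

B. Kveton, M. Valko, A. Rahimi and L. Huang. Semi-supervised learning with max-margin graph cuts. *AISTATS*, 2010.

K. Miller and J. Calder. Poisson reweighted Laplacian uncertainty sampling for graph-based active learning. *SIAM J. Math. Data Sci.*, 5, 2023.

K. Miller and R. Murray. Dirichlet active learning. arXiv:2311.05501, 2023.

S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*, 2018.

A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. *ICML*, 2022.

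S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 4, 2012.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 40, 2011.

S. Tong and D. Koller. Support vector machine active learning with applications to text classification. *JMLR*, 2, 2001.

X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.
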